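# How Many Moments per Edge Are Needed to Select k Paths with the Minimum Longest Path Length?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer that is split over $k$ paths of a network ends when its slowest part arrives. Aoki and Nakamura showed that the mean traversal times of the edges do not determine the best $k$ paths, and their semi-bandit algorithm stores whole empirical distributions. We determine, up to absolute constants, the worst-case loss from knowing only the first $m$ moments of each edge. For paths of at most $K$ edges, it is $\min\{K,\sqrt{K\ln k}\}$ when $m=1$ and $\min\{K,(\ln k)/m\}$ for every $m\ge2$. Thus, once variances are known, errors no longer accumulate along a path. The upper bound rests on a new coupling inequality: two sums of independent $[0,1]$-valued variables whose terms agree in $m\ge 2$ moments can be coupled at distance $O(1/m)$ with exponential tails, whatever the number of terms. We also give a semi-bandit algorithm that stores $m+1$ numbers per edge.

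## 1 Introduction

In communication and transport networks, the delay of a link is often reported through a few statistics, such as its mean and variance. For a single message, the means identify the path of least expected delay. When $k$ messages travel in parallel and all must arrive, the cost is an expected maximum, and the shapes of the distributions matter.

Aoki and Nakamura [1] formulated the online version of this problem. They exhibited a graph on which a method based on means fails, and they proposed SDCB-MMLP, which keeps the full empirical distribution of every edge. In this paper we ask what lies between these extremes. How many moments of each edge are needed to come within $\varepsilon$ of the optimum, and do longer paths need more of them?

As an example, consider the following two kinds of edge, which agree in their first three moments.

| Traversal time | Expected maximum, $k=2$ | Expected maximum, $k\to\infty$ |
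|---|---|---|
| $\frac14,\frac34$ with probabilities $\frac12,\frac12$ | $40/64$ | $3/4$ |
| $0,\frac12,1$ with probabilities $\frac18,\frac34,\frac18$ | $39/64$ | $1$ |

For chains of $K$ such edges, the difference tends to $K/4$ as $k\to\infty$. One might therefore expect the number of moments needed to grow with $K$. We show that it does not. For all $k\ge2$ and $K\ge1$, the worst-case loss of the best rule based on $m$ moments is

$$
\mathrm{Loss}_m(k,K)=
\begin{cases}
\Theta\big(\min\{K,\sqrt{K\ln k}\}\big)&(m=1),\\[2pt]
\Theta\big(\min\{K,(\ln k)/m\}\big)&(m\ge2),
\end{cases}
\tag{1}
$$

with absolute constants (Theorems 5.4 and 6.2). Hence, for small $\varepsilon$, **$\Theta((\ln k)/\varepsilon)$ moments are necessary and sufficient, whatever the size of the network.** No smoothness or lower bound on the variances is assumed.

We also propose MLCB-MMLP (Moment-based Lower Confidence Bound for MinMax-Length Path). It attains logarithmic regret with $O(1+(\ln k)/\Delta_{\min})$ numbers per edge, where $\Delta_{\min}$ is the smallest positive gap.

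## 2 Related Work

SDCB-MMLP builds on the SDCB policy of Chen et al. [2], who also save memory by rounding observations to a grid. For our objective, a grid of $m$ points gives the error bound $O(K/m)$. Hu and Ghuge [3] recently obtained near-optimal regret for a broad class of monotone problems, again from full empirical distributions. Our subject is the information needed about each edge, and we do not try to improve their rates. Limits of moment information have been studied for selection problems by Cristi, Russo and Zhang [4] and for search by Megow, Stein and Verschae [5].

Two lines of work are closest to our upper bound.

- Kong and Valiant [6] showed that two distributions on $[0,1]$ with $m$ equal moments are at Wasserstein-1 distance $O(1/m)$; see also Musco et al. [7]. Applied to each traversal, this gives a loss of $O(kK/m)$. Cancellation improves this, but independent edge-by-edge couplings still leave an error that grows like $\sqrt K$.
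- A sum of independent $[0,1]$-valued variables can be coupled with a Gaussian at distance $O(1)$ with exponential tails. See Zaitsev [8], and Rio [9] for earlier transport bounds. This yields our coupling inequality for $m=2$ and a loss of $O(\ln k)$. It cannot improve with $m$, since an integer-valued sum stays at constant distance from a Gaussian.

Higher moments are exploited in the couplings of Cattaneo, Masini and Underwood [10] and, under Cramér's condition, by Bobkov [11]. For sums of Bernoulli variables, Daskalakis and Papadimitriou [12] proved a moment-matching bound that is free of the number of terms. For arbitrary bounded terms, we know of no earlier transport bound that tends to zero with $m$ uniformly in the number of terms.

Our proofs borrow several techniques. Applying Plancherel's identity to a Fourier transform of small effective support follows Diakonikolas, Kane and Stewart [13], and we bound that support by Esseen's argument [14]. The lower bound uses the standard duality between moments and polynomials [15]. The main new step is Lemma A.3, which bounds the error made on an edge by a tiny fraction of the smoothing that the same edge provides.

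## 3 Problem Formulation

We use the model of [1]. A network is a directed graph $G=(V,E)$, possibly with parallel edges, with a source, a sink and capacities $u_i\in\mathbb N$. Fix $k\ge2$. For a list $\boldsymbol p=(p_1,\dots,p_k)$ of simple source–sink paths, let $a_i(\boldsymbol p)$ count the paths that use edge $i$. The feasible set $\mathcal F$, assumed nonempty, consists of the lists with $a_i(\boldsymbol p)\le u_i$ for all $i$.

Each traversal of edge $i$ takes a fresh independent time with distribution $D_i$ on $[0,1]$. Writing $L_j$ for the total time of $p_j$ and $\boldsymbol D=(D_i)_{i\in E}$, we put

$$
r_{\boldsymbol D}(\boldsymbol p)=\mathbb E\Big[\max_{j\le k}L_j\Big],\qquad
\Delta_{\boldsymbol p}=r_{\boldsymbol D}(\boldsymbol p)-r_{\boldsymbol D}(\boldsymbol p^\star),
$$

where $\boldsymbol p^\star$ minimizes $r_{\boldsymbol D}$ over $\mathcal F$.

We write $\mu\equiv_m\nu$ if $\int x^q\,d\mu=\int x^q\,d\nu$ for $q=1,\dots,m$, and $\boldsymbol D\equiv_m\boldsymbol D'$ if this holds on every edge. An *$m$-moment rule* receives the network and the exact first $m$ moments of every $D_i$. It returns a possibly random $\boldsymbol p\in\mathcal F$. We define

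$$
\mathrm{Loss}_m(k,K)=\inf_{\text{rules}}\ \sup_{\text{networks},\,\boldsymbol D}\ \mathbb E[\Delta_{\boldsymbol p}],
$$

where the networks range over those whose simple source–sink paths have at most $K$ edges.

In the online problem, $\boldsymbol D$ is unknown. In round $t$, the player chooses $\boldsymbol p(t)\in\mathcal F$ and sees the time of every traversal made. The regret is $\mathfrak R(n)=\mathbb E\sum_{t\le n}\Delta_{\boldsymbol p(t)}$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The point mass at $x$ is $\delta_x$.

## 4 Proposed Method

Given exact moments, our rule takes any distributions on $[0,1]$ that have those moments and optimizes as if they were true. MLCB-MMLP applies this rule to the empirical moments and subtracts a confidence term. Let $T_i(t)$ be the number of observations of edge $i$ after round $t$. We cap the confidence width of [1] at one:

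$$
c_{i,t}=\min\Big\{1,\sqrt{\tfrac{3\ln t}{2T_i(t-1)}}\Big\},\qquad
\beta_t(\boldsymbol p)=\sum_{i\in E}a_i(\boldsymbol p)\,c_{i,t},
$$

with $c_{i,t}=1$ if $T_i(t-1)=0$.

> **Algorithm 1: MLCB-MMLP with parameter $m\ge2$**
>
> Set $T_i\gets0$ and $s_{i,q}\gets0$ for $i\in E$ and $q=1,\dots,m$. For $t=1,2,\dots$:
>
> 1. For each edge $i$, choose a distribution $\tilde D_i$ on $[0,1]$ whose $q$-th moment is $s_{i,q}/T_i$ for all $q\le m$. If $T_i=0$, take $\tilde D_i=\delta_0$.
> 2. Select $\boldsymbol p(t)\in\arg\min_{\boldsymbol p\in\mathcal F}\{r_{\tilde{\boldsymbol D}}(\boldsymbol p)-\beta_t(\boldsymbol p)\}$.
> 3. For each observation $x$ of an edge $i$, add $1$ to $T_i$ and add $x^q$ to $s_{i,q}$ for all $q\le m$.

Step 1 is feasible because the empirical distribution has the required moments. By Carathéodory's theorem, $m+1$ atoms suffice. We assume exact arithmetic and, as in [1], exact minimization in Step 2.

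## 5 Upper Bound

The analysis rests on the following coupling inequality.

**Lemma 5.1.** *Let $m\ge2$ and $N\ge1$. Let $(X_i)_{i\le N}$ and $(Y_i)_{i\le N}$ be two sequences of independent $[0,1]$-valued variables such that $X_i$ and $Y_i$ have the same first $m$ moments for each $i$. Then the sums $S_X=\sum_iX_i$ and $S_Y=\sum_iY_i$ have a coupling with*

$$
\mathbb P\big[\,|S_X-S_Y|>v/m\,\big]\le Ce^{-v/320}\qquad\text{for all }v\ge0 .
$$

*Proof.* See Appendix A. ∎

**Corollary 5.2.** *There is an absolute constant $C_1$ such that, if $m\ge2$ and $\boldsymbol D\equiv_m\boldsymbol D'$, then every $\boldsymbol p\in\mathcal F$ satisfies*

$$
|r_{\boldsymbol D}(\boldsymbol p)-r_{\boldsymbol D'}(\boldsymbol p)|\le\varepsilon_m:=\frac{C_1\ln k}{m}.
$$

*Proof.* The $k$ path times are independent, even when paths share edges. Couple the times $L_j,L_j'$ of $p_j$ under $\boldsymbol D,\boldsymbol D'$ by Lemma 5.1, independently for each $j$. The difference of the expected maxima is at most

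$$
\mathbb E\max_j|L_j-L_j'|\le\frac1m\int_0^\infty\min\{1,Cke^{-v/320}\}\,dv\le\frac{C_1\ln k}{m}.\qquad∎
$$

The same proof covers every function of the path times that is 1-Lipschitz in the maximum norm, such as the time of the $j$-th arrival.

**Lemma 5.3 (DKW inequality [16]).** *The empirical CDF $\hat F$ of $l$ independent samples from a CDF $F$ satisfies $\mathbb P[\sup_x|\hat F(x)-F(x)|>\epsilon]\le2e^{-2l\epsilon^2}$.*

**Theorem 5.4.** *For all $k\ge2$ and $K\ge1$:*

1. *$\mathrm{Loss}_1(k,K)\le\min\{K,\sqrt{(K\ln k)/2}\}$.*
2. *$\mathrm{Loss}_m(k,K)\le\min\{K,2\varepsilon_m\}$ for every $m\ge2$.*

*Proof.* Every gap is at most $K$. By Hoeffding's lemma, each $L_j$ is sub-Gaussian with variance proxy $K/4$, so

$$
0\le r_{\boldsymbol D}(\boldsymbol p)-\max_j\mathbb E L_j\le\sqrt{(K\ln k)/2}.
$$

Minimizing $\max_j\mathbb EL_j$ therefore gives the first claim. For the second, choose $\tilde{\boldsymbol D}\equiv_m\boldsymbol D$, minimize $r_{\tilde{\boldsymbol D}}$, and apply Corollary 5.2 to the minimizer and to $\boldsymbol p^\star$. ∎

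For the regret bound, let $\bar K=\max_{\boldsymbol p\in\mathcal F}\sum_ia_i(\boldsymbol p)$ and $\bar a=\max_{\boldsymbol p\in\mathcal F,\,i}a_i(\boldsymbol p)$. Let $E_{\rm bad}$ be the set of edges used by some suboptimal selection. For $i\in E_{\rm bad}$, let $\Delta_{i,\min}$ be the least positive gap of a selection that uses $i$, and let $\Delta_{\min}=\min_i\Delta_{i,\min}$.

**Theorem 5.5.** *MLCB-MMLP satisfies the following.*

1. *(Distribution-dependent bound) If $m\ge4C_1(\ln k)/\Delta_{\min}$, then*
$$
\mathfrak R(n)\le\sum_{i\in E_{\rm bad}}\frac{333\,\bar K}{\Delta_{i,\min}}\ln n+20\,\bar aK|E| .
$$
2. *(Distribution-independent bound) For every $m\ge2$,*
$$
\mathfrak R(n)\le6\sqrt{|E|\bar Kn\ln n}+2\varepsilon_mn+8\,\bar aK|E| .
$$

In particular, $m=2+\lceil\sqrt{n/(|E|\bar K)}\,\ln k\rceil$ retains the distribution-independent order proved for SDCB-MMLP.

*Proof.* We follow the decomposition in [1]. Let $\hat D_i$ be the empirical distribution before round $t$, or $\delta_0$ if there is no observation. Let $\mathcal E_t$ be the event that, for some $i$, the CDFs of $\hat D_i$ and $D_i$ differ somewhere by more than $c_{i,t}$.

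**(A) Rounds in which $\mathcal E_t$ occurs.** Lemma 5.3 and a union bound over the edges and the at most $\bar at$ sample sizes give $\mathbb P[\mathcal E_t]\le2\bar a|E|t^{-2}$. These rounds contribute at most $\frac{\pi^2}{3}\bar aK|E|$.

**(B) One round outside $\mathcal E_t$.** The Wasserstein-1 distance between $\hat D_i$ and $D_i$ is at most $c_{i,t}$. Coupling each traversal separately gives $|r_{\hat{\boldsymbol D}}-r_{\boldsymbol D}|\le\beta_t$ on $\mathcal F$. Since $\tilde{\boldsymbol D}\equiv_m\hat{\boldsymbol D}$, Corollary 5.2 gives $|r_{\tilde{\boldsymbol D}}-r_{\boldsymbol D}|\le\beta_t+\varepsilon_m$. Comparing $\boldsymbol p(t)$ with $\boldsymbol p^\star$ in Step 2 yields

$$
\Delta_{\boldsymbol p(t)}\le2\beta_t(\boldsymbol p(t))+2\varepsilon_m. \tag{2}
$$

**(C) Summation.** For every edge $i$ and every $\tau\in[0,\infty]$,

$$
\sum_{t\le n}a_i(\boldsymbol p(t))\,c_{i,t}\,\mathbf 1\{T_i(t-1)\le\tau\}\le2\bar a+3\sqrt{\min\{2\tau,T_i(n)\}\ln n}. \tag{3}
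$$

Indeed, rounds with $T_i(t-1)<\bar a$ contribute at most $2\bar a$. In the other rounds $T_i(t)\le2T_i(t-1)$, so

$$
\frac{a_i(\boldsymbol p(t))}{\sqrt{T_i(t-1)}}\le(1+\sqrt2)\big(\sqrt{T_i(t)}-\sqrt{T_i(t-1)}\big),
$$

and the sum telescopes. The second claim follows from (2), from (3) with $\tau=\infty$, and from $\sum_i\sqrt{T_i(n)}\le\sqrt{|E|\bar Kn}$.

For the first claim we use the truncation argument of Wang and Chen [17]. In a suboptimal round, (2) gives $\Delta_{\boldsymbol p(t)}\le4\beta_t(\boldsymbol p(t))$. Edges with $c_{i,t}<\Delta_{i,\min}/(8\bar K)$ contribute at most $\Delta_{\boldsymbol p(t)}/2$ to the right side. Hence

$$
\Delta_{\boldsymbol p(t)}\le8\sum_{i\in E_{\rm bad}}a_i(\boldsymbol p(t))\,c_{i,t}\,\mathbf 1\Big\{T_i(t-1)\le\frac{96\bar K^2\ln n}{\Delta_{i,\min}^2}\Big\}.
$$

Now apply (3) and $24\sqrt{192}<333$. ∎

## 6 Lower Bound

We now construct graphs on which every $m$-moment rule fails. For a distribution $\mu$, let $M_k(\mu,N)$ be the expected maximum of $k$ independent sums, each of $N$ independent samples from $\mu$.

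**Lemma 6.1.** *Let $k\ge2$. In each of the following cases there are distributions $\mu\equiv_m\nu$ on $[0,1]$ for which $M_k(\nu,N)-M_k(\mu,N)$ is at least the stated amount.*

1. *If $m\ge2$, $\ln k\le4m$ and $N=1$, the amount is $c(\ln k)/m$.*
2. *If $4mN\le\ln k$, the amount is $N/3$.*
3. *If $m=1$, the amount is $c\min\{N,\sqrt{N\ln k}\}$.*

*Proof.* See Appendix B. ∎

**Theorem 6.2.** *For all $k\ge2$ and $K\ge1$:*

1. *$\mathrm{Loss}_1(k,K)\ge c\min\{K,\sqrt{K\ln k}\}$.*
2. *$\mathrm{Loss}_m(k,K)\ge c\min\{K,(\ln k)/m\}$ for every $m\ge2$.*

*Proof.* Join the source to the sink by two disjoint chains of $N\le K$ edges, all of capacity $k$. Let $\mu\equiv_m\nu$. In one instance, the upper edges have distribution $\nu$ and the lower edges have distribution $\mu$. In a second instance, the roles are exchanged. A rule receives the same input in both.

Let $F_\mu,F_\nu$ be the CDFs of the two chain times. Sending $j$ paths along the $\nu$-chain costs

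$$
g(j)=\int_0^N\big(1-F_\nu(x)^jF_\mu(x)^{k-j}\big)\,dx .
$$

Since $x^jy^{k-j}+x^{k-j}y^j\le x^k+y^k$ for $x,y\ge0$, we have $g(j)+g(k-j)\ge g(0)+g(k)$. The optimum is at most $g(0)$ in both instances. Thus the gaps of any selection in the two instances add up to at least $g(k)-g(0)$. Averaging over the rule's output gives

$$
\mathrm{Loss}_m(k,K)\ge\tfrac12\big(M_k(\nu,N)-M_k(\mu,N)\big).
$$

For $m=1$, use case 3 of Lemma 6.1 with $N=K$. For $m\ge2$, use case 1 if $\ln k\le4m$. Otherwise use case 2 with

$$
N=\min\{K,\lfloor(\ln k)/(4m)\rfloor\}\ge\tfrac18\min\{K,(\ln k)/m\}.\qquad∎
$$

Theorems 5.4 and 6.2 together prove (1).

## 7 Conclusion

We determined the loss from selecting $k$ paths with $m$ moments per edge, up to absolute constants, for all $k\ge2$, $K$ and $m$. With means alone, the loss grows without bound as paths get longer. The second moment removes this growth, and further moments reduce the loss at the rate $1/m$. This led to a semi-bandit algorithm that keeps only counts and power sums.

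Three questions remain. First, the lower bound concerns rules whose only input is the power moments. Other statistics reach the accuracy $O((\ln k)/m)$ too: store the mass, mean and variance within each of $m$ equal bins, and apply the two-moment bound conditionally on the bins. We do not know the best accuracy attainable with $m$ arbitrary statistics. Second, our constants are large, and we have not tested the method numerically. Third, Step 2 of Algorithm 1 is as expensive a search as in [1], and it would be useful to know whether the moment description can speed it up.

## A Proof of Lemma 5.1

### A.1 Proof

Subtract the common mean from $S_X$ and $S_Y$, so that both are centered. They have the same variance $\sigma^2$, which we may assume is positive. Let $F_X$ be the CDF of $S_X$ and $Q_X(u)=\inf\{x:F_X(x)\ge u\}$, and likewise for $Y$. Let $Z$ be standard normal, with CDF $\Phi$ and density $\varphi$. We use the quantile coupling

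$$
S_X=Q_X(\Phi(Z)),\qquad S_Y=Q_Y(\Phi(Z)).
$$

Put $H=m/8$. The first lemma below controls distances larger than a constant, and the second is used for smaller distances.

**Lemma A.1.** *Almost surely, $|S_X-S_Y|\le80+10Z^2/m$.*

*Proof.* See Appendix A.3. ∎

**Lemma A.2.** *Let $m\ge8$. Let $\xi$ be a random variable with $\mathbb E\xi^2\le5120$ whose characteristic function vanishes outside $[-H,H]$. Then $h(x)=\mathbb E[F_X(x-\xi)-F_Y(x-\xi)]$ satisfies $\|h\|_{L^1}\le Ce^{-2m/3}$.*

*Proof.* See Appendix A.2. ∎

**Proof of Lemma 5.1.** If $v\ge160m$, Lemma A.1 bounds the probability by $\mathbb P[Z^2>v/20]\le2e^{-v/40}$. Values $v\le1120$ are covered by enlarging $C$. We may therefore assume $1120<v<160m$, which forces $m\ge8$. Put

$$
\ell=\lfloor v/160\rfloor\in[2,m],\qquad w=16\ell/m\le16 .
$$

Let $\zeta$ have density proportional to $(\sin x/x)^{2\ell}$. Its characteristic function vanishes outside $[-2\ell,2\ell]$. Since $\sin x/x\ge\frac12$ on $[-1,1]$, the density of $|\zeta|$ is at most $4^\ell x^{-2\ell}$. Integration over $x\ge4$ gives

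$$
\mathbb E\zeta^2\le20,\qquad\mathbb E(|\zeta|-4)_+\le3\cdot4^{-\ell}.
$$

Thus Lemma A.2 applies to $\xi=w\zeta$.

Under the quantile coupling,

$$
\mathbb E(S_Y-S_X-8w)_+=\int\big(F_X(x-4w)-F_Y(x+4w)\big)_+\,dx .
$$

The expression in parentheses equals

$$
h(x)+\mathbb E[F_X(x-4w)-F_X(x-\xi)]+\mathbb E[F_Y(x-\xi)-F_Y(x+4w)].
$$

Every CDF $F$ satisfies $\int(F(x-a)-F(x-b))_+\,dx=(b-a)_+$. The integral is therefore at most $\|h\|_{L^1}+\mathbb E(|\xi|-4w)_+$. Adding the same bound with $X$ and $Y$ exchanged gives

$$
\mathbb E(|S_X-S_Y|-8w)_+\le Ce^{-2m/3}+6w\,4^{-\ell}.
$$

By Markov's inequality and $\ell\le m$,

$$
\mathbb P[\,|S_X-S_Y|>9w\,]\le Cme^{-2m/3}+6\cdot4^{-\ell}\le Ce^{-\ell/2}.
$$

The lemma follows because $9w\le v/m$ and $\ell\ge v/160-1$. ∎

### A.2 Proof of Lemma A.2

An edge damps the frequency $\omega$ unless its time is concentrated near a lattice of spacing $2\pi/|\omega|$. If it is so concentrated, a polynomial of low degree detects this, and the moments determine that Fourier coefficient very accurately. The next lemma treats both cases at once.

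**Lemma A.3.** *Let $m\ge8$. Let $X,Y\in[0,1]$ have the same first $m$ moments and characteristic functions $\phi_X,\phi_Y$. For $0<|\omega|\le H$,*

$$
|\phi_X(\omega)-\phi_Y(\omega)|\le\eta(\omega)\big(1-|\phi_X(\omega)|\big),\qquad\eta(\omega)=\frac{\pi^2|\omega|^{m-1}}{(m+1)!}.
$$

*Proof.* Write $\phi_X(\omega)=|\phi_X(\omega)|e^{\mathrm i\alpha}$, and let $\Gamma=(\alpha+2\pi\mathbb Z)/\omega$. The inequality

$$
1-\cos s\ge\frac{2}{\pi^2}\operatorname{dist}(s,2\pi\mathbb Z)^2 \tag{4}
$$

gives

$$
1-|\phi_X(\omega)|=\mathbb E[1-\cos(\omega X-\alpha)]\ge\frac{2\omega^2}{\pi^2}\,\mathbb E\operatorname{dist}(X,\Gamma)^2. \tag{5}
$$

Let $x_1,\dots,x_r$ be the points of $(\Gamma\cap[0,1])\cup\{0,1\}$, and let $\Pi(x)=\prod_{l\le r}(x-x_l)^2$. On $[0,1]$, every factor is at most $1$ and the smallest is at most $\operatorname{dist}(x,\Gamma)^2$. Also $2r\le|\omega|/\pi+6\le m$. Hence

$$
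\mathbb E\,\Pi(Y)=\mathbb E\,\Pi(X)\le\mathbb E\operatorname{dist}(X,\Gamma)^2. \tag{6}
$$

Let $P$ be the Hermite interpolant of $e^{\mathrm i\omega x}$ at $m+1$ nodes: each $x_l$ twice, and $0$ a further $m+1-2r$ times. Its degree is at most $m$. The Hermite–Genocchi remainder formula, which is valid for complex-valued functions, gives

$$
|e^{\mathrm i\omega x}-P(x)|\le\frac{|\omega|^{m+1}}{(m+1)!}\,\Pi(x)\qquad(0\le x\le1).
$$

Since $\mathbb EP(X)=\mathbb EP(Y)$, we obtain

$$
|\phi_X(\omega)-\phi_Y(\omega)|\le\frac{|\omega|^{m+1}}{(m+1)!}\big(\mathbb E\,\Pi(X)+\mathbb E\,\Pi(Y)\big).
$$

Now use (6) and (5). ∎

**Proof of Lemma A.2.** From $m!\ge(m/e)^m$, $e^2<8$ and $H\ge1$, we have for $0<|\omega|\le H$

$$
\eta(\omega)/|\omega|\le\pi^2H^{-2}e^{-m},\qquad\eta(\omega)\le\tfrac12. \tag{7}
$$

**(A) Products.** Put $\gamma_i(\omega)=1-|\phi_{X_i}(\omega)|$ and $\gamma=\sum_i\gamma_i$. By Lemma A.3, both $|\phi_{X_i}|$ and $|\phi_{Y_i}|$ are at most $1-\gamma_i/2\le e^{-\gamma_i/2}$. Replacing one factor at a time gives

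$$
|\phi_{S_X}-\phi_{S_Y}|\le\eta\sum_i\gamma_ie^{-(\gamma-\gamma_i)/2}\le\sqrt e\,\eta\,\gamma e^{-\gamma/2}\le3\eta\,e^{-\gamma/4}. \tag{8}
$$

The number of terms has disappeared from this bound.

**(B) The $L^2$ norm.** Let $\tilde X_i\in[-1,1]$ be the difference of two independent copies of $X_i$. Then

$$
\lambda(dy)=\frac{y^2}{2\sigma^2}\sum_i\mathbb P[\tilde X_i\in dy]
$$

is a probability measure on $[-1,1]\setminus\{0\}$. By (4),

$$
\gamma(\omega)\ge\frac12\sum_i\big(1-|\phi_{X_i}(\omega)|^2\big)=\sigma^2\!\int\frac{1-\cos\omega y}{y^2}\,\lambda(dy)\ge\frac{2\sigma^2}{\pi^2}\int\operatorname{dist}\Big(\omega,\frac{2\pi}{y}\mathbb Z\Big)^2\lambda(dy).
$$

By Jensen's inequality, $e^{-\gamma(\omega)/2}$ is at most the $\lambda$-average of $\exp(-\sigma^2\operatorname{dist}(\omega,\frac{2\pi}y\mathbb Z)^2/\pi^2)$. For fixed $y$, this function of $\omega$ has period at least $2\pi$, and its integral over one period is at most $\pi^{3/2}/\sigma$. It is also bounded by $1$. Hence

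$$
\int_{-H}^He^{-\gamma(\omega)/2}\,d\omega\le\frac{CH}{1+\sigma}.
$$

The Fourier transform of $h$ vanishes outside $[-H,H]$ and has modulus at most $|\phi_{S_X}-\phi_{S_Y}|/|\omega|$. Plancherel's identity, (7) and (8) give

$$
\|h\|_{L^2}\le Ce^{-m}(1+\sigma)^{-1/2}. \tag{9}
$$

**(C) The $L^1$ norm.** Take $\xi$ independent of $Z$, so that

$$
h(x)=\mathbb E\big[\mathbf 1\{S_X+\xi\le x\}-\mathbf 1\{S_Y+\xi\le x\}\big].
$$

Lemma A.1 gives $\mathbb E(S_X-S_Y)^2\le C$. For $R>0$, the Cauchy–Schwarz and Chebyshev inequalities then give

$$
\int_{|x|>R}|h|\le\mathbb E\Big[|S_X-S_Y|\,\mathbf 1\big\{\max(|S_X+\xi|,|S_Y+\xi|)>R\big\}\Big]\le\frac{C(1+\sigma)}R .
$$

By (9), $\int_{|x|\le R}|h|\le Ce^{-m}\sqrt{R/(1+\sigma)}$. Choose $R=(1+\sigma)e^{2m/3}$. ∎

### A.3 Proof of Lemma A.1

Let $\Lambda_X(\theta)=\ln\mathbb Ee^{\theta S_X}$. For $z>0$, define

$$
\psi_X(z)=\inf_{\theta>0}\frac{z^2/2+\Lambda_X(\theta)}{\theta}, \tag{10}
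$$

and likewise for $Y$. We also write

$$
b_\theta=\Lambda_X'(\theta),\qquad\sigma_\theta^2=\Lambda_X''(\theta),\qquad I(\theta)=\theta b_\theta-\Lambda_X(\theta)=\int_0^\theta s\sigma_s^2\,ds,\qquad z_\theta=\sqrt{2I(\theta)} .
$$

The fraction in (10) has derivative $(I(\theta)-z^2/2)/\theta^2$.

Under the tilted law $\mathbb P_\theta$, with density $e^{\theta S_X-\Lambda_X(\theta)}$, the $X_i$ remain independent and $[0,1]$-valued. The sum $S_X$ then has mean $b_\theta$ and variance $\sigma_\theta^2$. Each third absolute central moment is at most the corresponding variance. Hence

$$
|\Lambda_X'''|\le\Lambda_X'',\qquad e^{-|\theta-s|}\le\sigma_s^2/\sigma_\theta^2\le e^{|\theta-s|}. \tag{11}
$$

We need the fact that $\psi_X$ locates the quantiles to within a constant. This principle is proposed in [18], and [19] gives a sharp form for the binomial law. We claim no novelty for it and include a proof by Cramér's tilting method for completeness.

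**Lemma A.4.** *For every $z>0$, $|Q_X(\Phi(z))-\psi_X(z)|\le40$.*

*Proof.* We first show that, for every $\theta>0$,

$$
\mathbb P[S_X>b_\theta+40]\le1-\Phi(z_\theta)\le\mathbb P[S_X\ge b_\theta-40]. \tag{12}
$$

Put $W=S_X-b_\theta$ and $J(x)=\int_0^\infty e^{-xy}\varphi(y)\,dy$. Then

$$
\mathbb P[W\in A]=e^{-I(\theta)}\,\mathbb E_\theta[e^{-\theta W};W\in A],\qquad1-\Phi(z_\theta)=e^{-I(\theta)}J(z_\theta).
$$

The function $J(x)$ decreases and $xJ(x)$ increases. By (11), the ratio $z_\theta/(\theta\sigma_\theta)$ lies in $[e^{-\theta/2},e^{\theta/2}]$. Therefore

$$
e^{-\theta/2}J(\theta\sigma_\theta)\le J(z_\theta)\le e^{\theta/2}J(\theta\sigma_\theta). \tag{13}
$$

*Case $\sigma_\theta\ge10$.* The Berry–Esseen theorem [20] bounds the Kolmogorov distance between a sum of independent variables and the matching Gaussian by the sum of the third absolute central moments divided by the cube of the standard deviation. So the probabilities that $W$ (under $\mathbb P_\theta$) and $\sigma_\theta Z$ lie in a given interval differ by at most $2/\sigma_\theta$.

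For $\sigma_\theta Z$, each of $[0,10]$ and $[-10,0]$ has probability at least $10\varphi(1)/\sigma_\theta>2.4/\sigma_\theta$. Any interval of length $\frac12$ has probability at most $0.2/\sigma_\theta$. Consequently, for $y\ge0$,

$$
\mathbb P_\theta[10<W\le y+\tfrac12]\le\mathbb P[0\le\sigma_\theta Z\le y]\le\mathbb P_\theta[-10\le W\le y-\tfrac12].
$$

Integrating against $\theta e^{-\theta y}\,dy$ gives

$$
e^{\theta/2}\,\mathbb E_\theta[e^{-\theta W};W>10]\le J(\theta\sigma_\theta)\le e^{-\theta/2}\,\mathbb E_\theta[e^{-\theta W};W\ge-10].
$$

Together with (13), this proves (12).

*Case $\sigma_\theta<10$.* Chebyshev's inequality gives $\mathbb E_\theta[e^{-\theta W};W>40]\le e^{-40\theta}/16$. By (13), $J(z_\theta)\ge e^{-\theta/2}J(10\theta)\ge e^{-10.5\theta}/3$. This proves the left inequality of (12).

For the right inequality, choose $s\in[0,\theta]$ with $b_s=\max\{b_\theta-20,0\}$. By (11), $\sigma_s^2\le\sigma_\theta^2+(b_\theta-b_s)\le120$, so $\mathbb P_s[|S_X-b_s|\le20]\ge0.7$. Either $s=0$ or $b_\theta-b_s=20$, so $I(\theta)-I(s)\ge s(b_\theta-b_s)=20s$. Therefore

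$$
\mathbb P[S_X\ge b_\theta-40]\ge0.7e^{-I(s)-20s}\ge0.7e^{-I(\theta)}\ge1-\Phi(z_\theta).
$$

This completes the proof of (12). It implies $Q_X(\Phi(z))\le b_\theta+40$ for $z\le z_\theta$, and $Q_X(\Phi(z))\ge b_\theta-40$ for $z>z_\theta$.

If $z=z_\theta$ for some $\theta$, then $\psi_X(z)=b_\theta$. The upper bound is immediate, and the lower bound follows by approaching $\theta$ from below. Otherwise $z>z_\theta$ for all $\theta$. Then $\psi_X(z)=\operatorname{ess\,sup}S_X=\lim_{\theta\to\infty}b_\theta$, and we let $\theta\to\infty$. ∎

**Proof of Lemma A.1.** The Taylor series of $\mathbb Ee^{\theta(X_i-\mathbb EX_i)}$ and $\mathbb Ee^{\theta(Y_i-\mathbb EY_i)}$ agree through order $m$. For $\theta>0$, each remainder is at most $\operatorname{Var}(X_i)\,e^\theta\theta^{m+1}/(m+1)!$ in absolute value. Both functions are at least $1$, so their logarithms differ by no more than they do. By (11), $I(\theta)\ge\sigma^2\theta^2e^{-\theta}/2$. Summing over $i$, we obtain for $0<\theta\le H$

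$$
\frac{|\Lambda_X(\theta)-\Lambda_Y(\theta)|}{\theta}\le\frac{4e^{2\theta}\theta^{m-2}}{(m+1)!}\,I(\theta)\le\frac{256\cdot2^{-m}}{m^2(m+1)}\,I(\theta)\le\frac{12}m\,I(\theta). \tag{14}
$$

The middle step uses $m!\ge(m/e)^m$ and $e^{5/4}<4$.

Fix $z>0$, and let $\theta$ minimize the fraction in (10) over $(0,H]$. Its derivative there is nonpositive, so $I(\theta)\le z^2/2$. Since $\Lambda_X(s)/s$ is nondecreasing, restricting the infimum to $(0,H]$ raises it by at most $z^2/(2H)=4z^2/m$. Using this $\theta$ for $Y$, (14) gives

$$
\psi_Y(z)\le\psi_X(z)+4z^2/m+6z^2/m .
$$

The same holds with $X$ and $Y$ exchanged. Lemma A.4 now gives

$$
|Q_X(\Phi(z))-Q_Y(\Phi(z))|\le80+10z^2/m .
$$

Applying this to $1-X_i$ and $1-Y_i$ gives the same inequality for all but countably many $z<0$. ∎

## B Proof of Lemma 6.1

For a signed measure $\tau$, we write $\tau=\tau^+-\tau^-$ for its Jordan decomposition, $|\tau|=\tau^++\tau^-$, and $\|\tau\|$ for the total mass of $|\tau|$.

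### B.1 Case 1

We work on $[-1,1]$. Mapping affinely to $[0,1]$ preserves equality of moments and halves the difference of the expected maxima. Put

$$
\ell=\max\{2,\lfloor(\ln k)/5\rfloor\}\le m,\qquad d=\frac{\ell}{4000\,m},\qquad B=11^\ell .
$$

We will express $P(0)$, for every polynomial $P$ of degree at most $m$, almost entirely through values of $P$ at or to the left of $-d$.

Take the nodes $x_j=-d(1+j/\ell)\in[-2d,-d]$ for $0\le j<\ell$. Their Lagrange weights for evaluation at $0$ are $\lambda_j=\prod_{l\ne j}\frac{\ell+l}{l-j}$, and

$$
\sum_j|\lambda_j|\le\sum_j\frac{(2\ell)^{\ell-1}}{j!\,(\ell-1-j)!}=\frac{4^{\ell-1}\ell^\ell}{\ell!}\le\frac B4 .
$$

V. Markov's coefficient inequality [21] implies that a real polynomial $R$ of degree at most $q$ satisfies $|R^{(\ell)}(0)|\le q^\ell\|R\|_\infty$, with the norm taken on $[-1,1]$. For $q=2m$, rescaling gives $|R^{(\ell)}|\le(4m)^\ell\|R\|_\infty$ on $[-\frac12,\frac12]$. The Lagrange remainder formula then yields

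$$
\Big|R(0)-\sum_j\lambda_jR(x_j)\Big|\le\frac{(8dm)^\ell}{\ell!}\|R\|_\infty\le\Big(\frac e{500}\Big)^\ell\|R\|_\infty\le3\cdot10^{-5}\|R\|_\infty .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[-1,1]$ with $\|\rho\|\le3\cdot10^{-5}$ such that

$$
R(0)=\sum_j\lambda_jR(x_j)+\int R\,d\rho\qquad(\deg R\le2m).
$$

Let $m'$ be the odd element of $\{m,m+1\}$, and let $w(x)=\sin(m'\arcsin x)/(m'x)$. This is a polynomial of degree at most $m$ with $w(0)=1$. On $[-1,1]$ it satisfies $|w(x)|\le1$ and $|xw(x)|\le1/m$. Define

$$
\tau=\sum_j\lambda_jw(x_j)\delta_{x_j}+w\rho .
$$

Taking $R=Pw$ shows that $\int P\,d\tau=P(0)$ whenever $\deg P\le m$. Moreover, $|(x+d)w(x)|\le1/m+d\le2001d$. It follows that

$$
\|\tau\|\le B,\qquad\int|x+d|\,d|\tau|\le dB,\qquad\int(x+d)_+\,d|\tau|\le d/8. \tag{15}
$$

Let $\alpha=\min\{1/k,1/(4B^2)\}$, and set

$$
\mu=\alpha\tau^++(1-\alpha\|\tau^+\|)\delta_{-d},\qquad\nu=\alpha(\delta_0+\tau^-)+(1-\alpha\|\tau^+\|)\delta_{-d}.
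$$

Both are probability measures, and $\mu\equiv_m\nu$. By (15),

$$
M_k(\mu,1)+d\le k\int(x+d)_+\,d\mu\le k\alpha d/8 .
$$

Now let $Y_1,\dots,Y_k$ be independent samples from $\nu$. The positive part of $\max_jY_j+d$ has expectation at least $d(1-(1-\alpha)^k)\ge k\alpha d/2$. Its negative part is at most $(Y_1+d)_-\mathbf 1\{Y_2<-d\}$, which by (15) has expectation at most $\alpha^2B^2d\le k\alpha d/8$. Therefore

$$
M_k(\nu,1)-M_k(\mu,1)\ge k\alpha d/4 .
$$

Finally, $B^2\le e^{5\ell}\le\max\{e^{10},k\}$ gives $k\alpha\ge c$, and $\ell\ge(\ln k)/10$ gives $d\ge c(\ln k)/m$. ∎

### B.2 Case 2

Take the nodes $x_j=j/(2m)$ for $0\le j\le m$. Their Lagrange weights for evaluation at $1$ are $\lambda_j=\prod_{l\ne j}\frac{2m-l}{j-l}$. The measure $\tau=\sum_j\lambda_j\delta_{x_j}$ satisfies $\int P\,d\tau=P(1)$ for $\deg P\le m$, and $\|\tau\|\le(4m)^m/m!\le e^{3m}$. Put

$$
\mu=\tau^+/\|\tau^+\|,\qquad\nu=(\delta_1+\tau^-)/\|\tau^+\| .
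$$

Then $\mu\equiv_m\nu$. Since $\mu$ is supported on $[0,\frac12]$, we have $M_k(\mu,N)\le N/2$. Under $\nu$, each sum equals $N$ with probability at least $e^{-3mN}\ge e/k$. Hence $M_k(\nu,N)\ge(1-e^{-e})N\ge0.9N$. ∎

### B.3 Case 3

Let $\mu=\delta_{1/2}$, and let $\nu$ be uniform on $\{0,1\}$. Split the $N$ terms of each sum into $b=\min\{N,\lfloor\log_2k\rfloor\}$ blocks, each of at least $N/(2b)$ terms. Call a sum *good* if all its centered block sums have positive sign, where a zero receives an independent fair sign.

A sum is good with probability $q=2^{-b}$. Let $A$ be the conditional mean of the centered sum given that it is good. By symmetry, $A$ is the total of the expected absolute values of the centered block sums. Khintchine's inequality says that a sum of $l$ fair signs has expected absolute value at least $\sqrt{l/2}$, so $A\ge\sqrt{Nb}/4$. Given that the sum is not good, its centered mean is $-Aq/(1-q)$.

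Among the $k$ sums, select the first good one, or the first sum if none is good. The maximum is at least the selected sum, so

$$
M_k(\nu,N)-\frac N2\ge A\big(1-(1-q)^k\big)-Aq(1-q)^{k-1}=A\big(1-(1-q)^{k-1}\big).
$$

Since $(k-1)q\ge\frac12$, this is at least $A/3\ge c\min\{N,\sqrt{N\ln k}\}$. ∎
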